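\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathbb{X}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Sop}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}

\title{Finite-State Recursive Utility with Gains and Losses:\\
A Short Proof of Existence, Uniqueness, and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Guo and He on Epstein--Zin utility with a gain-loss term. If the market state is a finite irreducible Markov chain, the gain-loss term is nonnegative, and a growth condition holds, then the utility recursion has exactly one positive Markovian solution, and iteration converges to it from every positive initial guess. Existence, uniqueness, and convergence all follow from one inequality, which bounds the distance between two orbits by the increments of one of them. The proof covers all elasticities of intertemporal substitution and all degrees of risk aversion together, and it uses no change of measure and no fixed point theorem. The same inequality proves Guo and He's theorem for gain-loss terms of either sign, under their additional assumption on losses, and gives a geometric rate in both theorems. We also shorten the proof of their dynamic programming theorem, keeping its hypotheses.
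\end{abstract}

\section{Introduction}

\citet{BHT06} and \citet{BH08,BH09} model narrow framing by adding a utility of investment gains and losses to the recursive utility of \citet{EZ89}. The horizon is infinite, so the agent's utility is specified only as the solution to a nonlinear equation. Before the model can be used, one has to know that this equation has exactly one solution.

\citet{GH21} settle the question when the market state is a finite irreducible Markov chain. Their main result, Theorem~\ref{th:pos} below, assumes nonnegative gain-loss utility and a growth condition. It asserts that the operator $\T$ that defines the utility has a unique positive fixed point, which attracts every positive initial guess. Their proof establishes the continuity of $\T$, changes the probability measure, and then treats three regions of preference parameters separately. Outside one of these regions, existence, uniqueness, and convergence each need their own argument. A further proof covers gain-loss utility that can be negative.

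In the present paper, we obtain both results from one observation. The operator $\T$ is increasing and concave. Suppose $\T a>a$ in every state, and let $f\ge a$. For small $\epsilon>0$ we have $(1-\epsilon)a+\epsilon f\le \T a$, and applying $\T^n$ gives
\begin{equation}\label{eq:intro}
0\le \T^nf-\T^na\le \frac{\T^{n+1}a-\T^na}{\epsilon}.
\end{equation}
In words, the effect of changing the terminal utility in an $n$-period model is at most a fixed multiple of the effect of adding one more period. If the increasing sequence $\{\T^na\}$ is bounded, the right-hand side tends to zero, so all orbits that start above $a$ have the same limit. The growth condition serves only to supply $a$ and the bound, and both are multiples of one positive eigenvector.

The complete proof of Theorem~\ref{th:pos} is Appendix~\ref{ap:main} and takes about a page. Beyond elementary analysis and linear algebra, it uses only the concavity of power means and the Perron--Frobenius theorem, which already underlies the definition of the growth condition. A different choice of $a$ gives the theorem for negative gain-loss utility in one more paragraph. Two small improvements come with the proof: the convergence is geometric in both theorems, and the second theorem needs no growth condition when the elasticity of intertemporal substitution is at most one. We then deduce Guo and He's theorem on portfolio selection, under their hypotheses. We do not treat their results for infinite state spaces.

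Section~\ref{se:lit} compares our proof with earlier ones, and Section~\ref{se:model} sets out the model. Section~\ref{se:main} states the results on the utility process and Section~\ref{se:dp} the result on portfolio selection. Section~\ref{se:con} concludes, and the Appendix contains the proofs.

\section{Literature Review}\label{se:lit}

\citet{HS12} connect recursive utility with a Perron--Frobenius eigenvalue problem, and the growth condition used here is theirs. \citet{GH21} adapt their change of measure to the model with gains and losses. With $1/\rho$ the elasticity of intertemporal substitution (EIS) and $\gamma$ the relative risk aversion degree (RRAD), they find a contraction when $(1-\gamma)/(1-\rho)\ge1$, a dominating contraction when this ratio is below one, and constant bounds when $\rho=1$. Uniqueness in the last two cases is proved by contradiction, and convergence by squeezing between two further orbits.

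The shortest earlier route that we know goes through the theory of increasing concave operators, which dates back to \citet{Kr64}. In finite dimensions, the theorem of \citet{Du90} says that an increasing concave self-map of an order interval has a unique, globally attracting fixed point if it strictly raises every coordinate of the lower endpoint. \citet{BS20} and \citet{SWZ22} combine this theorem with Perron--Frobenius theory to treat Epstein--Zin utility with $\rho\neq1$, $\gamma\ne1$, and no gain-loss term, and they also prove that the growth condition is then necessary. The idea of bracketing the solution by multiples of the eigenvector belongs to this line of work. \citet{RS20} apply Du's theorem to dynamic programs, including one with narrow framing. \citet{ON20} extends the results of \citet{BS20} to a variant of our equation, in which a strictly positive gain-loss term is added before the utility function is inverted, and notes that the growth condition is then no longer necessary. More recently, \citet{MS26} treat unbounded consumption and general certainty equivalents. They obtain existence from Kantorovich's theorem, uniqueness for $\rho\neq1$ from a theorem of \citet{MM19}, and convergence in a third step.

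Our Proposition~\ref{pr:inc} is a finite-dimensional variant of Du's theorem; compare also \citet[Corollary~5.1.7]{SS22}. We claim no novelty for its statement. Given Proposition~\ref{pr:shape}, one could finish the proof of Theorem~\ref{th:pos} by quoting Du's theorem, but the fixed point argument would then sit inside the citation. The usual proof of that theorem follows two orbits, one from each endpoint, and sets up a recursion for the gap between them. Inequality~\eqref{eq:intro} removes this step: it needs one convergent orbit and no recursion for the gap.

The closest precursor of \eqref{eq:intro} that we know is the last step in the proof of Theorem~2 of \citet{GH21}. Having already constructed the fixed point and shown that it is unique, they place a convex combination of two initial guesses below it and iterate. We place the combination below \emph{an iterate of the lower guess} instead. The comparison is then available before any fixed point is known, and it makes the separate existence and uniqueness arguments unnecessary.

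\section{Model}\label{se:model}

We use the model and notation of \citet{GH21}. Fix $\beta\in(0,1)$ and $\rho,\gamma>0$, and let
\[
H(c,z):=\begin{cases}\big[(1-\beta)c^{1-\rho}+\beta z^{1-\rho}\big]^{1/(1-\rho)},&\rho\ne1,\\ c^{1-\beta}z^\beta,&\rho=1,\end{cases}
\qquad
u(z):=\begin{cases}z^{1-\gamma},&\gamma\ne1,\\ \ln z,&\gamma=1.\end{cases}
\]
The aggregator $H$ is extended to $[0,\infty)^2$ by continuity. The certainty equivalent of a random variable $Z\ge0$ is $u^{-1}(\E[u(Z)])$, read as zero if $\gamma\ge1$ and $Z$ vanishes with positive probability. The agent's utility per unit of wealth solves
\begin{equation}\label{eq:V}
V_t=H\Big(c_t,\;u^{-1}\big(\E_t[u(A_{t+1}V_{t+1})]\big)+B_t\Big),
\end{equation}
where $c_t$ is the fraction of wealth consumed, $A_{t+1}$ is the gross growth of wealth, and $B_t$ is the gain-loss utility per unit of wealth.

\begin{assumption}\label{as:markov}
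The process $\{(X_t,Y_t)\}$ is Markov, with a transition law that depends on $(X_t,Y_t)$ only through $X_t$. There are real-valued measurable functions $\kappa$ and $\varpi$ with
\[
A_{t+1}c_{t+1}/c_t=e^{\kappa(X_t,X_{t+1},Y_{t+1})},\qquad B_t/c_t=\varpi(X_t),
\]
and $u(e^{\kappa})$ has a finite expectation given $X_t=x$, for every $x$.
\end{assumption}

\begin{assumption}\label{as:finite}
The chain $\{X_t\}$ has a finite state space $\X$ and an irreducible transition matrix $\bP$.
\end{assumption}

We suppress the arguments of $\kappa$ and write $\E_x$ for expectation given $X_t=x$. Let $\cX_+$ and $\cX_{++}$ be the sets of nonnegative and of positive functions on $\X$. Operations on functions are pointwise, $f>g$ means $f(x)>g(x)$ for \emph{every} $x$, and ``increasing'' is meant in the weak sense.

By the homogeneity of $H$, the process $V_t=c_tf(X_t)$ solves \eqref{eq:V} when $f$ is a fixed point of
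\[
\T f:=H(1,\M f+\varpi),\qquad\text{where}\quad \M f(x):=u^{-1}\big(\E_x[u(e^\kappa f(X_{t+1}))]\big).
\]
The domain of $\T$ is $\{f\in\cX_+:\M f+\varpi\ge0\}$.

The growth condition involves a number $\delta>0$, defined as follows.\footnote{We use the Perron--Frobenius theorem in this form: the spectral radius of an irreducible nonnegative matrix is a positive, simple eigenvalue with positive left and right eigenvectors \citep[Section~8.3]{Me00}.} If $\gamma\ne1$, let $\eta$ be the spectral radius of the matrix $\tilde\bP_{xy}:=\E_x[e^{(1-\gamma)\kappa}\mathbf 1_{X_{t+1}=y}]$, which is irreducible because it has the same zero entries as $\bP$. If $\gamma=1$, let $\eta:=\sum_x\pi_x\bar\kappa(x)$, where $\bar\kappa(x):=\E_x[\kappa]$ and $\pi$ is the stationary distribution of $\bP$. In both cases $\delta:=u^{-1}(\eta)$. The \emph{growth condition} is $\beta\delta^{1-\rho}<1$.

\section{Existence, Uniqueness, and Convergence}\label{se:main}

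\subsection{Comparing Two Orbits}

The first proposition contains everything we need to know about the model.

\begin{proposition}\label{pr:shape}
Suppose Assumptions~\ref{as:markov} and~\ref{as:finite} hold.
\begin{enumerate}
\item[(i)] The domain of $\T$ is convex and contains every function that lies above one of its elements. On this domain, $\T$ is increasing and concave.
\item[(ii)] There is $w\in\cX_{++}$ with $\M w=\delta w$.
\item[(iii)] If $\beta\delta^{1-\rho}<1$ or $\rho\ge1$, then $\T(sw)\le sw$ for all large $s$. If $\beta\delta^{1-\rho}<1$ and $\varpi\ge0$, then $\T(sw)>sw$ for all small $s>0$.
\end{enumerate}
\end{proposition}

The second proposition is inequality~\eqref{eq:intro}, with $m$ extra periods allowed in place of one. We say that $f_n$ converges to $f^*$ \emph{geometrically} if $|f_n-f^*|\le Cq^n$ for some constants $C$ and $q\in(0,1)$.

\begin{proposition}\label{pr:inc}
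Let $\X$ be finite, let $a\in\R^{\X}$, and let $\Sop$ be an increasing concave map of $\{f:f\ge a\}$ into itself. Suppose that $\Sop^ma>a$ for some $m\ge1$ and that $\{\Sop^na\}$ is bounded. Then $\Sop$ has a fixed point $f^*>a$, and $\Sop^nf$ converges geometrically to $f^*$ for every $f\ge a$.
\end{proposition}

Proposition~\ref{pr:inc} does not assume that $\Sop$ is continuous. Uniqueness is part of its conclusion, because the orbit of a fixed point is constant.

\subsection{Case of Nonnegative Gain-Loss Utility}

\begin{theorem}\label{th:pos}
Suppose Assumptions~\ref{as:markov} and~\ref{as:finite} hold, $\varpi\ge0$, and $\beta\delta^{1-\rho}<1$. Then $\T$ has exactly one fixed point $f^*$ in $\cX_{++}$, and $\T^nf$ converges geometrically to $f^*$ for every $f\in\cX_{++}$.
\end{theorem}

Theorem~\ref{th:pos} is Theorem~1 of \citet{GH21}, with the rate added. It allows unit EIS, unit RRAD, periodic chains, and unbounded shocks $Y_t$. It follows from Proposition~\ref{pr:inc} with $a$ a small multiple of $w$.

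\subsection{Case of Negative Gain-Loss Utility}

When $\varpi$ takes negative values, $\T$ can have no fixed point or several \citep[Example~1]{GH21}. Guo and He exclude this by the following assumption, in which $\varpi^+:=\max(\varpi,0)$.

\begin{assumption}\label{as:loss}
The function $f_0:=H(1,\varpi^+)$ is in the domain of $\T$, and $\T^mf_0>f_0$ for some $m\ge1$.
\end{assumption}

\begin{theorem}\label{th:neg}
Suppose Assumptions~\ref{as:markov}--\ref{as:loss} hold, and either $\beta\delta^{1-\rho}<1$ or $\rho\ge1$. Then $\T$ has exactly one fixed point $f^*$ in its domain, $f^*>f_0$, and $\T^nf$ converges geometrically to $f^*$ for every $f$ in the domain.
\end{theorem}

Theorem~\ref{th:neg} contains Theorem~2 of \citet{GH21}, which assumes the growth condition for all $\rho$. It follows from Proposition~\ref{pr:inc} with $a=f_0$. For $\rho>1$, the only role of the growth condition in Theorem~\ref{th:pos} is to provide the starting point $a$, and Assumption~\ref{as:loss} now does that.

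\section{Portfolio Selection and Dynamic Programming Equation}\label{se:dp}

Nothing in this section is needed for Theorems~\ref{th:pos} and~\ref{th:neg}.

\subsection{Model}

Let $\{(X_t,Y_t)\}$ be as above. A risk-free asset has gross return $r_0(X_t)$, and $\ell$ risky assets have integrable gross returns $r_i(X_t,X_{t+1},Y_{t+1})$. A portfolio $\bar\theta\in\R^\ell$ earns $R_{\bar\theta}:=r_0+\sum_i\bar\theta_i(r_i-r_0)$ and gives gain-loss utility
\[
G(x,\bar\theta):=\sum_{i}b_i\bar\theta_i\,\E_x\big[(r_i-r_0)^+-k(r_0-r_i)^+\big],
\]
where $b_i\ge0$ and $k\ge1$. For $\Phi\in\cX_+$, set
\[
\N_{\bar\theta}\Phi(x):=u^{-1}\big(\E_x[u(R_{\bar\theta}\Phi(X_{t+1}))]\big),\qquad
D_\Phi(x,\bar\theta):=\N_{\bar\theta}\Phi(x)+G(x,\bar\theta).
\]
Fix nonempty sets $I_x\subseteq(0,1)$ and $J_x\subseteq\R^\ell$. Let $\cA$ be the set of strategies $\sigma=(c,\theta)$ with $c(x)\in I_x$ and $\theta(x)\in J_x$ for all $x$, and write $\N_\theta\Phi(x)$ for $\N_{\theta(x)}\Phi(x)$. The utility of $\sigma$ per unit of wealth is a fixed point of
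\[
\V_\sigma\Phi(x):=H\big(c(x),(1-c(x))D_\Phi(x,\theta(x))\big).
\]
Attach the subscript $\sigma$ to the objects of Sections~\ref{se:model} and~\ref{se:main} that are built from
\[
e^{\kappa_\sigma}:=(1-c(X_t))R_{\theta(X_t)}\frac{c(X_{t+1})}{c(X_t)},\qquad
\varpi_\sigma(x):=\frac{1-c(x)}{c(x)}G(x,\theta(x)).
\]
Homogeneity gives $c\,\M_\sigma(\Phi/c)=(1-c)\N_\theta\Phi$, and hence $\V_\sigma\Phi=c\,\T_\sigma(\Phi/c)$.

\begin{assumption}\label{as:feas}
For every $\sigma=(c,\theta)\in\cA$, the portfolio return is positive almost surely in each state, $\kappa_\sigma$ satisfies Assumption~\ref{as:markov}, $\beta\delta_\sigma^{1-\rho}<1$, and either $\varpi_\sigma\ge0$ or $\T_\sigma$ satisfies Assumption~\ref{as:loss}.
\end{assumption}

Under Assumptions~\ref{as:finite} and~\ref{as:feas}, Theorems~\ref{th:pos} and~\ref{th:neg} show that $\V_\sigma$ has a unique positive fixed point $F_\sigma$, which attracts every positive function in the domain of $\V_\sigma$. The agent maximizes $F_\sigma$ over $\cA$.

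\subsection{Dynamic Programming}

Let $\bar D_\Phi(x):=\sup_{\bar\theta\in J_x}D_\Phi(x,\bar\theta)$. The dynamic programming equation is $\Phi=\W\Phi$, where
\[
\W\Phi(x):=\sup_{\bar c\in I_x}H\big(\bar c,(1-\bar c)\bar D_\Phi(x)\big)
\]
has domain $\{\Phi\in\cX_+:\bar D_\Phi\ge0\}$. Put $\Phi_0(x):=\sup_{\sigma\in\cA}H\big(c(x),(1-c(x))G(x,\theta(x))^+\big)$.

\begin{theorem}\label{th:dp}
Suppose Assumptions~\ref{as:finite} and~\ref{as:feas} hold, $\sup_{\sigma\in\cA}\beta\delta_\sigma^{1-\rho}<1$, each $J_x$ is compact, and each $I_x$ is closed relative to $(0,1)$. Then $\Phi_0$ and its iterates are in the domain of $\W$. Suppose further that one of the following holds:
\begin{enumerate}
\item[(i)] $\varpi_\sigma\ge0$ for all $\sigma\in\cA$. In this case let $\cD:=\cX_{++}$.
\item[(ii)] Some $\varpi_\sigma$ takes a negative value, and $\bar D_{\W^m\Phi_0}>0$ for some $m\ge0$. In this case let $\cD$ be the domain of $\W$.
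\end{enumerate}
Then $\Phi^*:=\sup_{\sigma\in\cA}F_\sigma$ is positive and is the only fixed point of $\W$ in $\cD$, and $\W^n\Phi\to\Phi^*$ for every $\Phi\in\cD$. Moreover, some $\sigma^*\in\cA$ satisfies $\V_{\sigma^*}\Phi^*=\W\Phi^*$ and $F_{\sigma^*}=\Phi^*$.
\end{theorem}

Theorem~\ref{th:dp} is Theorem~3 of \citet{GH21}, together with the optimality of $\sigma^*$. Much of their proof consists of bounds on the eigenvectors that are uniform along a sequence of strategies. We avoid these bounds by rescaling an unbounded orbit, as is done with recession maps in nonlinear Perron--Frobenius theory \citep[see, e.g.,][]{Li23}. We then compare the upper and lower limits of the orbit, a device familiar from \citet{BP87}.

\section{Conclusion}\label{se:con}

We proved the finite-state theorems of \citet{GH21} by a shorter route. For an increasing concave operator that strictly raises some starting point, the increments of the orbit of that point control every orbit above it. In the utility model, this reduces existence, uniqueness, and convergence to finding such a point and bounding its orbit.

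\appendix
\section{Proofs}

\subsection{The Main Theorem}\label{ap:main}

\begin{proof}[Proof of Proposition~\ref{pr:shape}]
(i) Conditioning on $X_{t+1}$ gives
\[
\M f(x)=\Big(\sum_y\tilde\bP_{xy}f(y)^{1-\gamma}\Big)^{1/(1-\gamma)}\ \text{ if }\gamma\ne1,\qquad
\M f(x)=e^{\bar\kappa(x)}\prod_yf(y)^{\bP_{xy}}\ \text{ if }\gamma=1,
\]
where $y$ runs over the states with $\bP_{xy}>0$. So $\M f(x)$ is a positive multiple of a weighted power mean of order $1-\gamma$, and $H$ is a weighted power mean of order $1-\rho$. Power means of order below one are increasing, positively homogeneous, and concave on the nonnegative orthant \citep[Minkowski's inequality;][Chapter~II]{HLP52}. This gives~(i).

(ii) If $\gamma\ne1$, take $v>0$ with $\tilde\bP v=\eta v$ and set $w:=v^{1/(1-\gamma)}$. If $\gamma=1$, the left null space of $\mathbf I-\bP$ is spanned by $\pi$, which is orthogonal to $\bar\kappa-\eta$. Hence $\bar\kappa-\eta=v-\bP v$ for some $v$, and we set $w:=e^v$. In both cases the formulas above give $\M w=\delta w$.

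(iii) For large $s$, and for all $s>0$ if $\varpi\ge0$, homogeneity gives
\[
\frac{\T(sw)}{sw}=H\Big(\frac1{sw},\,\delta+\frac{\varpi}{sw}\Big).
\]
As $s\to\infty$, this ratio tends to $H(0,\delta)$, which is $0$ if $\rho\ge1$ and $(\beta\delta^{1-\rho})^{1/(1-\rho)}$ if $\rho<1$. If $\varpi\ge0$, the ratio is at least $H(1/(sw),\delta)$. As $s\to0$, this lower bound tends to $\infty$ if $\rho\le1$ and to $(\beta\delta^{1-\rho})^{1/(1-\rho)}$ if $\rho>1$. Under the respective hypotheses, the first limit is below one and the second is above one. Since $\X$ is finite, (iii) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:inc}]
Since $\Sop a\ge a$, the bounded sequence $a_n:=\Sop^na$ increases to a limit $f^*\ge a_m>a$. Given $f\ge a$, choose $\epsilon\in(0,1)$ with $(1-\epsilon)a+\epsilon f\le a_m$. Compositions of increasing concave maps are increasing and concave, so applying $\Sop^n$ gives $(1-\epsilon)a_n+\epsilon\,\Sop^nf\le a_{n+m}$. Therefore
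\begin{equation}\label{eq:key}
0\le\Sop^nf-a_n\le\frac{a_{n+m}-a_n}{\epsilon}\longrightarrow0,
\end{equation}
and $\Sop^nf\to f^*$. Next, $\Sop f^*\ge\sup_n\Sop a_n=f^*$. The orbit of $f^*$ thus increases, and we have just shown that it converges to $f^*$. So $\Sop f^*=f^*$.

For the rate, let $e_n:=f^*-a_n$. Taking $f=f^*$ in \eqref{eq:key}, with constant $\epsilon^*$, gives $e_{n+m}\le(1-\epsilon^*)e_n$. For general $f$, \eqref{eq:key} gives $|\Sop^nf-f^*|\le e_n/\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pos}]
Let $a:=sw$ with $s>0$ small. By Proposition~\ref{pr:shape}, $\T a>a$, and a large multiple $b\ge a$ of $w$ satisfies $\T b\le b$. Hence $\T$ maps $\{f\ge a\}$ into itself and $\T^na\le b$ for all $n$. By Proposition~\ref{pr:inc}, every orbit in $\{f\ge sw\}$ converges geometrically to one positive fixed point. These sets increase to $\cX_{++}$ as $s\downarrow0$, so the fixed point does not depend on $s$ and attracts all of $\cX_{++}$. In particular, there is no other fixed point in $\cX_{++}$.
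\end{proof}

\subsection{Negative Gain-Loss Utility}

\begin{proof}[Proof of Theorem~\ref{th:neg}]
If $f$ is in the domain of $\T$, then $\M f+\varpi\ge\max(\varpi,0)$, so $\T f\ge f_0$. By Assumption~\ref{as:loss} and Proposition~\ref{pr:shape}-(i), the domain contains $\{f\ge f_0\}$. By Proposition~\ref{pr:shape}-(iii), a large multiple $b\ge f_0$ of $w$ satisfies $\T b\le b$, so $\T^nf_0\le b$ for all $n$. Proposition~\ref{pr:inc} therefore applies with $a=f_0$. Every orbit in the domain enters $\{f\ge f_0\}$ after one step, and the theorem follows.
\end{proof}

\subsection{Dynamic Programming}

\begin{proof}[Proof of Theorem~\ref{th:dp}]
\emph{Part One: properties of $\W$.} The certainty equivalent is unchanged if $u$ is replaced by $\phi(z):=(z^{1-\gamma}-1)/(1-\gamma)$, or by $\phi(z):=\ln z$ when $\gamma=1$. The function $\phi$ is increasing and satisfies $\phi(z)\le z$. Returns are integrable, so Fatou's lemma shows that $\N_{\bar\theta}\Phi(x)$ is upper semicontinuous in $(\bar\theta,\Phi)\in J_x\times\cX_+$. Hence the supremum $\bar D_\Phi(x)$ is attained, and it is increasing and upper semicontinuous in $\Phi$. The function $y\mapsto\sup_{\bar c\in I_x}H(\bar c,(1-\bar c)y)$ is increasing and continuous on $[0,\infty)$, being a maximum over the closure of $I_x$. So $\W$ is increasing and upper semicontinuous on its domain.

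For $y>0$, the derivative of $H(\bar c,(1-\bar c)y)$ in $\bar c$ has the sign of $(1-\beta)\bar c^{-\rho}-\beta y^{1-\rho}(1-\bar c)^{-\rho}$. It is positive near $0$ and negative near $1$, so the maximum over the closure is attained in $I_x$. Thus
\begin{equation}\label{eq:greedy}
\bar D_\Phi>0\quad\Longrightarrow\quad\W\Phi=\V_\sigma\Phi\ \text{ for some }\sigma\in\cA.
\end{equation}

For every $\sigma$, we have $\W\ge\V_\sigma$ on the domain of $\V_\sigma$. Also $\Phi_0\ge c\,H(1,\varpi_\sigma^+)$, so by Assumption~\ref{as:feas} every function above $\Phi_0$ is in the domain of $\V_\sigma$, and hence of $\W$. If $\Phi$ is in the domain of $\W$, then $\bar D_\Phi(x)\ge\max_{\bar\theta\in J_x}G(x,\bar\theta)^+$, so $\W\Phi\ge\Phi_0$. All iterates of $\W$ are therefore defined.

\medskip
\emph{Part Two: lower bound.} Fix $\Phi\in\cD$. For $j\ge1$ and $\sigma\in\cA$, we have $\W^{n+j}\Phi\ge\V_\sigma^n\W^j\Phi$. Moreover, $\W^j\Phi$ is positive for large $j$. In case~(i) this is clear. In case~(ii) it follows from the last inequality and Theorem~\ref{th:neg}, applied to a strategy for which $\varpi_\sigma$ takes a negative value. Letting $n\to\infty$, we get
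\begin{equation}\label{eq:liminf}
\liminf_{n}\W^n\Phi\ge F_\sigma\qquad\text{for all }\sigma\in\cA.
\end{equation}

\emph{Part Three: the orbit is bounded.} Let $\Psi_n:=\max_{0\le j\le n}\W^j\Phi$, so that $\Psi_n\le\max(\Phi,\W\Psi_n)$. Suppose that $s_n:=\max_x\Psi_n(x)\to\infty$. Let $\theta_n$ attain $\bar D_{\Psi_n}$ in every state, and let $\underline c(x):=\inf I_x$. Then
\[
\frac{\W\Psi_n}{s_n}\le H\Big(\frac1{s_n},\,(1-\underline c)\Big[\N_{\theta_n}\Big(\frac{\Psi_n}{s_n}\Big)+\frac{G(\cdot,\theta_n)}{s_n}\Big]\Big).
\]
Along a subsequence, $\theta_n\to\theta$ and $\Psi_n/s_n\to\psi\ne0$. By upper semicontinuity, $\psi\le H(0,(1-\underline c)\N_\theta\psi)$.

Take any $\sigma=(c,\theta)\in\cA$ with this $\theta$. The positive function $z:=c\,w_\sigma$ satisfies $(1-c)\N_\theta z=\delta_\sigma z$. With $\tau:=\max_x\psi(x)/z(x)>0$, we have $\psi\le\tau z$, and so
\[
\psi\le\tau z\,H(0,\delta_\sigma)\,\frac{1-\underline c}{1-c}.
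\]
At a state where $\psi=\tau z$, this gives $1\le H(0,\delta_\sigma)\max_x\frac{1-\underline c(x)}{1-c(x)}$. Letting $c\to\underline c$ yields $\sup_\sigma H(0,\delta_\sigma)\ge1$, which contradicts $\sup_\sigma\beta\delta_\sigma^{1-\rho}<1$.

\medskip
\emph{Part Four: the limit.} Let $\bar\Phi:=\limsup_n\W^n\Phi$, which is finite by Part Three and positive by \eqref{eq:liminf}. We have $\bar D_{\bar\Phi}>0$. In case~(i) this holds because $G\ge0$, and in case~(ii) because $\W^n\Phi\ge\W^m\Phi_0$ for $n>m$. Now let $n\to\infty$ in $\W^{n+1}\Phi\le\W(\sup_{j\ge n}\W^j\Phi)$. Upper semicontinuity and \eqref{eq:greedy} give
\[
\bar\Phi\le\W\bar\Phi=\V_{\sigma^*}\bar\Phi\qquad\text{for some }\sigma^*\in\cA.
\]
Iterating, $\bar\Phi\le\V_{\sigma^*}^n\bar\Phi\to F_{\sigma^*}$. Together with \eqref{eq:liminf}, this shows that $\W^n\Phi\to\bar\Phi=F_{\sigma^*}=\sup_\sigma F_\sigma=\Phi^*$. Finally, $\W\Phi^*=\V_{\sigma^*}F_{\sigma^*}=\Phi^*$. This fixed point attracts all of $\cD$, so it is the only one in $\cD$.
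\end{proof}

\end{document}
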